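# A Short Proof of Unequal Prediction Rates under Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao exhibited a source with two hidden states and four symbols for which the best forecast of the entire future from $L$ memory states has excess log loss of order $L^{-5}$ forward and $L^{-9}$ backward. We give a short, self-contained proof of this theorem. One memory serves in both directions: apply Bayes' rule and round to the nearest of $L$ points. For this source, a suitable choice of points comes within a factor $27$ of the best summary of the past at every budget. The upper bounds then follow from two one-step recursions for covering numbers. The backward recursion is smaller because the two nonconstant updates agree to first order at a common fixed point. The lower bounds follow from the spacing of integers and of their reciprocals.

**Index terms:** Finite-state prediction, hidden Markov models, recursive quantization, time reversal.

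## 1 Introduction

Suppose that everything a forecaster has seen of a known stationary sequence must be reduced to one of $L$ labels. How much of the forecast is lost? For a summary $S$ of the past, the excess log loss is

$$
d(S)=\mathbb E\,D_{\mathrm{KL}}\big(\Pr(\text{future}\in\cdot\mid\text{past})\,\big\|\,\Pr(\text{future}\in\cdot\mid S)\big),
$$

measured in nats. Write $d_L^{\rightarrow}$ for the infimum over all summaries with at most $L$ values, and $d_L^{\leftarrow}$ for the same quantity for the reversed sequence. A summary is an *updating memory* if each new value is a fixed function of the preceding value and the new symbol. The notation $\asymp$ denotes equality up to positive factors bounded above and below independently of $L$.

Gao [4, Theorem 1.1] proved that the two losses can decay at different powers. The example has hidden states $+1,-1$, two *continuation* symbols $A_\pm$ and two *reset* symbols $B_\pm$. From state $g$ it emits $a$ and moves to $g'$ with probability $T^a_{gg'}$, where

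$$
(T^{A_+},T^{A_-},T^{B_+},T^{B_-})=\frac1{16}\left(\begin{pmatrix}3&1\\2&2\end{pmatrix},\begin{pmatrix}2&2\\1&3\end{pmatrix},\begin{pmatrix}3&3\\1&1\end{pmatrix},\begin{pmatrix}1&1\\3&3\end{pmatrix}\right). \tag{1}
$$

We prove that theorem in full, with an explicit constant in the assertion about updating.

**Theorem 1.1.** *The stationary source* (1) *has two hidden states, four symbols and no labelled transition probability below* $1/16$*. Its losses satisfy*

$$
d_L^{\rightarrow}\asymp L^{-5},\qquad d_L^{\leftarrow}\asymp L^{-9}.
$$

*In each direction and for every* $L\ge1$*, some deterministic updating memory with at most* $L$ *states has loss at most* $27$ *times the optimum. For all scalar weights* $u_a$*, the closed-walk determinant* $\det(I-z\sum_a u_aT^a)$ *is the same for the forward and reverse presentations.*

The proof follows the posterior mean $x$ of the hidden state. Forward, a continuation sends $x$ to $(x\pm1)/4$, which makes two copies of the set of possible means. Backward, it sends $x$ to $x/(4\pm x)$. Both of these values are $x/4+O(x^2)$. At precision $\delta$ the two copies therefore merge, except at the $O(\delta^{-1/4})$ possible means with $|x|>\sqrt\delta$. This is the reason that backward prediction is cheaper.

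**Relation to earlier work.** Gao derives the rates from a result for a family of reset sources [4, Theorem 6.1 and Appendix A.1]. Its proof uses stopping rules on trees of words and, in reverse, sorts the words by their letter counts. The shortest earlier arguments known to us are the versions for equal contractions in [4, Appendices A.4 and A.7.1]. They build a separate automaton for each direction. The reverse automaton holds a reset label, an age and a prefix whose length first grows and then shrinks, and each automaton is checked for size, accuracy and closure under updates. Here Lemma 3.2 turns any finite set of posterior values into an updating memory, so no code for histories has to be designed. Lemma 4.1 then finds a good set by looking at a single update.

We keep from [4] the source, the strategy of comparing log loss with squared error, the reciprocal coordinate, and the lower bound by separated atoms. Gao also records the box dimensions $1/2$ and $1/4$ of the posterior supports and attributes the additional power of $L$ to the rarity of long runs. Our Lemma 3.1 applies to the whole future the Taylor argument used for an observed chain in [4, Theorem 3.1]. It gives both sides of the comparison at once, in place of separate appeals to data processing and Pinsker's inequality.

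The stationary posterior process goes back to Blackwell [1], and Marzen and Crutchfield [7] bound prediction loss by covering its support. The forward covering recursion is the usual one for an inhomogeneous self-similar set; see [3] for such sets. Rounding a recursion after every step is also an established method. Pagès and Sagna [8] analyse it for Markov chains, Feng and Meng [2, Theorem 3.1] for hidden Markov filters, and Kutay, Eryilmaz and Shroff [6] for control. Those bounds use the mesh of a grid or the rounding errors of the approximate recursion. Lemma 3.2 is a variant that uses only the quantization error of the exact posterior.

Section 2 computes the updates. Section 3 reduces prediction to a choice of points on a line, and Section 4 obtains the rates. We use no result of [4], and we do not reprove its other theorems.

## 2 The source in its two directions

### 2.1 Reversal and closed walks

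For $s=\pm1$, the entries in (1) are

$$
T^{A_s}_{gg'}=\frac18\Big(1+\frac{(g+s)g'}4\Big),\qquad T^{B_s}_{gg'}=\frac18\Big(1+\frac{sg}2\Big). \tag{2}
$$

The four matrices sum to $\frac1{16}\left(\begin{smallmatrix}9&7\\7&9\end{smallmatrix}\right)$, so the stationary hidden state is a fair sign. A labelled path $g_0,a_1,g_1,\dots,a_n,g_n$ has probability $\frac12\prod_iT^{a_i}_{g_{i-1}g_i}$. Reading this product from the other end shows that the reverse presentation has matrices $(T^a)^{\mathsf T}$. A matrix and its transpose have the same determinant, which proves the last assertion of Theorem 1.1.

From now on, fix either direction, let time increase in that direction, and write $d_L$ for its loss.

### 2.2 Updating the posterior mean

Let $G_t$ be the hidden state and $W_t$ the symbol emitted on entering it. Put

$$
X_t=\mathbb E[G_t\mid W_t,W_{t-1},\dots],\qquad X=X_0.
$$

Condition on the symbols before time $t$, and suppose that $X_{t-1}=x$. The expressions (2) are affine in each sign. The probability that $W_t=a$ and $G_t=g'$ is therefore found by substituting $x$ for $g$, after first exchanging $g$ and $g'$ in the backward case. Write the result as $\frac12p_a(x)\big(1+g'F_a(x)\big)$. Then $p_a(x)$ is the conditional probability of the symbol $a$, and $X_t=F_{W_t}(X_{t-1})$ almost surely. The substitution gives

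$$
\begin{array}{l|cc|cc}
 & p_{A_s}(x) & F_{A_s}(x) & p_{B_s}(x) & F_{B_s}(x)\\ \hline
\text{forward} & 1/4 & (x+s)/4 & (2+sx)/8 & 0\\
\text{backward} & (4+sx)/16 & x/(4+sx) & 1/4 & s/2
\end{array} \tag{3}
$$

Every $F_a$ maps $J=[-1/2,1/2]$ into itself and is $\frac13$-Lipschitz there. For the nonlinear maps this follows from $F_{A_s}(0)=0$ and $0<F_{A_s}'(x)=4/(4+sx)^2\le16/49$.

Call the number of continuations since the last reset the *age*. Since $p_{A_+}+p_{A_-}=1/2$ in both rows,

$$
\Pr(\text{age}\ge n)=2^{-n}. \tag{4}
$$

In particular, the age is almost surely finite. At age $k$ the posterior lies in the set $K_k\subset J$ given by

$$
K_0=\begin{cases}\{0\}&\text{forward},\\ \{\pm1/2\}&\text{backward},\end{cases}
\qquad K_{k+1}=F_{A_+}(K_k)\cup F_{A_-}(K_k).
$$

Thus $|K_k|\le2^{k+1}$. Put $K=\bigcup_kK_k$.

Backward, a continuation sends $1/q$ to $1/(4q+s)$. Starting from $q=\pm2$, we find that every point of $K_k$ has the form

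$$
1/q,\qquad q\in\mathbb Z,\qquad 4^k<|q|<3\cdot4^k. \tag{5}
$$

The strict bounds persist because a margin of at least one becomes a margin of at least three under $q\mapsto4q+s$.

## 3 From prediction loss to points on a line

### 3.1 Log loss and squared error

Only two hidden states are being mixed, so the possible future laws form a line segment. Relative entropy along the relevant part of this segment is comparable to squared distance.

**Lemma 3.1.** *In each direction there is a constant* $v\in[2^{-8},1]$ *such that every finite-valued summary* $S$*, with* $\bar X=\mathbb E[X\mid S]$*, satisfies*

$$
\frac v3\,\mathbb E(X-\bar X)^2\le d(S)\le v\,\mathbb E(X-\bar X)^2.
$$

*Proof.* Let $P_x$ be the law of $W_1,W_2,\dots$ when the chain starts from a hidden sign of mean $x$. It is affine in $x$, and $P_0=(P_1+P_{-1})/2$. Hence

$$
\frac{dP_x}{dP_0}=1+xU,\qquad |U|\le1,\qquad \int U\,dP_0=0,
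$$

where $U=dP_1/dP_0-1$. Set $v=\int U^2\,dP_0\le1$. In each row of (3), some symbol $a$ has a probability whose slope in $x$ is at least $1/16$. That slope is $\int_{\{W_1=a\}}U\,dP_0$, so Cauchy–Schwarz gives $v\ge2^{-8}$.

Fix $c\in J$ and consider, for $x\in J$,

$$
f(x)=D_{\mathrm{KL}}(P_x\|P_c)=\int(1+xU)\log\frac{1+xU}{1+cU}\,dP_0 .
$$

The densities lie in $[1/2,3/2]$, so we may differentiate under the integral. This gives $f(c)=f'(c)=0$ and

$$
f''(x)=\int\frac{U^2}{1+xU}\,dP_0\in\Big[\frac{2v}3,\,2v\Big].
$$

By Taylor's theorem, $\frac v3(x-c)^2\le f(x)\le v(x-c)^2$. The future has law $P_X$ given the past, and by affinity it has law $P_{\bar X}$ given $S$. Both $X$ and $\bar X$ lie in $J$. Take $x=X$ and $c=\bar X$, and average. □

### 3.2 A memory from any finite set of points

The set in the next lemma need not be closed under the updates. Contraction keeps the rounding errors from accumulating.

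**Lemma 3.2.** *Let* $C\subset J$ *be finite and nonempty. Let* $Q$ *round to the nearest point of* $C$*, with ties going to the smaller point. The rule*

$$
S_t=Q\big(F_{W_t}(S_{t-1})\big)
$$

*defines an updating memory with values in* $C$*, and*

$$
\mathbb E(X-S_0)^2\le9\,\mathbb E\operatorname{dist}(X,C)^2 .
$$

*Proof.* A reset has a constant update. The rule therefore determines $S_t$ from the last reset and the symbols after it. In particular, $S_t$ is a function of the past and $(S_t,X_t)$ is stationary.

Put $y=F_{W_t}(S_{t-1})$. The Lipschitz bound gives $|y-X_t|\le\frac13|S_{t-1}-X_{t-1}|$. Also $|S_t-y|=\operatorname{dist}(y,C)\le\operatorname{dist}(X_t,C)+|y-X_t|$. Hence

$$
|S_t-X_t|\le\operatorname{dist}(X_t,C)+\tfrac23\,|S_{t-1}-X_{t-1}|.
$$

Take $L^2$ norms. By stationarity the errors at times $t$ and $t-1$ have the same finite norm, so this norm is at most $3\|\operatorname{dist}(X,C)\|_2$. □

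Now let

$$
e_L=\min_{C\subset J,\ 1\le|C|\le L}\mathbb E\operatorname{dist}(X,C)^2
$$

be the mean squared quantization error of $X$ [5]. The minimum exists by compactness of $J^L$. If a summary has at most $L$ values, then so does $\bar X$, and Lemma 3.1 gives $d(S)\ge ve_L/3$. Conversely, apply Lemma 3.2 to a minimizing set. Replacing $S_0$ by $\mathbb E[X\mid S_0]$ cannot increase the squared error, so Lemma 3.1 yields

$$
\frac v3\,e_L\le d_L\le d(S_0)\le9v\,e_L\le27\,d_L. \tag{6}
$$

This proves the assertion about updating in Theorem 1.1. It remains to find the order of $e_L$.

## 4 The two rates

Put $\rho=1/4$ forward and $\rho=1/16$ backward. We show that about $2^n$ posterior values can be distinguished at precision $\rho^n$.

### 4.1 Covering the posterior values

A *$\delta$-net* is a set $C\subset J$ such that every point of $K$ is within distance $\delta$ of $C$. Let $N(\delta)$ be the least size of a $\delta$-net. The set $\{0\}$ shows that $N(1)=1$.

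**Lemma 4.1.** *For every* $n\ge0$ *we have* $N(\rho^n)\le60\cdot2^n$*.*

*Proof.* Forward, $K$ consists of $0$ and its own two images under $x\mapsto(x\pm1)/4$. The point $0$ and the two images of a $\delta$-net therefore form a $\delta/4$-net. Thus

$$
N(\delta/4)\le1+2N(\delta),
$$

and induction gives $N(4^{-n})\le2^{n+1}-1$.

Backward, let $0<\delta<1$, and let $m$ be the least integer with $16^{-m}\le\delta$. The set $K_0\cup\dots\cup K_m$ has fewer than $2^{m+2}<8\delta^{-1/4}$ points. Every other point of $K$ is $F_{A_s}(x)$ for some $x\in K_k$ with $k\ge m$. By (5) we have $x^2<\delta$, so

$$
\Big|F_{A_s}(x)-\frac x4\Big|=\frac{x^2}{4(4+sx)}<\frac\delta2
$$

for either sign $s$. If $C$ is a $2\delta$-net, then $x/4$ is within $\delta/2$ of $\frac14C$. Hence $K_0\cup\dots\cup K_m\cup\frac14C$ is a $\delta$-net, and

$$
N(\delta)\le8\delta^{-1/4}+N(2\delta).
$$

Start at $\delta=16^{-n}$ and iterate until the radius is one. Since $\sum_{j\ge0}2^{-j/4}<7$, we obtain $N(16^{-n})\le56\cdot2^n+1$. □

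### 4.2 Separated values after a reset

**Lemma 4.2.** *For every* $n\ge0$ *there are* $2^n$ *points, at mutual distances at least* $\rho^n/9$*, each of which is taken by* $X$ *with probability at least* $4^{-n}/8$*.*

*Proof.* Consider the pasts ending in $B_+A_{s_1}\cdots A_{s_n}$. By (3), they give

$$
X=4^{-n}\sum_{i=1}^ns_i4^{i-1}\quad\text{forward},\qquad
\frac1X=2\cdot4^n+\sum_{i=1}^ns_i4^{n-i}\quad\text{backward}.
$$

Different sign strings give different integer sums, because a power of four exceeds the sum of all lower powers. The forward values are therefore at least $4^{-n}$ apart. By (5), two backward values satisfy $|1/q-1/q'|\ge1/(qq')>16^{-n}/9$.

The symbol $B_+$ has stationary probability $1/4$ in both directions, since $\mathbb EX=0$. Forward, each of these words has probability $4^{-n-1}$. Backward, the continuation probabilities $p_{A_s}(1/q)=(4q+s)/(16q)$ telescope from the initial value $q=2$. The word that ends at $X=1/q$ thus has probability

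$$
\frac14\cdot\frac{q}{2\cdot16^n}>\frac{4^{-n}}8 .\qquad\square
$$

### 4.3 Matching the bounds

*Proof of Theorem 1.1.* Define $\beta$ by $2^{-\beta}=\rho^2/2$. Then $\beta=5$ forward and $\beta=9$ backward. Let $n\ge1$.

For the upper bound, take the $\rho^n$-net of Lemma 4.1 and add the fewer than $2^{n+1}$ points of $K_0\cup\dots\cup K_{n-1}$. The resulting set has at most $2^{n+6}$ points. Its distance from $X$ is at most $\rho^n$, and is zero unless the age is at least $n$. By (4),

$$
e_{2^{n+6}}\le2^{-n}\rho^{2n}=2^{-\beta n}.
$$

For the lower bound, the open intervals of radius $\rho^n/18$ about the points of Lemma 4.2 are disjoint. A set of at most $2^{n-1}$ points misses at least $2^{n-1}$ of these intervals. Therefore

$$
e_{2^{n-1}}\ge2^{n-1}\cdot\frac{4^{-n}}8\cdot\Big(\frac{\rho^n}{18}\Big)^2=\frac{2^{-\beta n}}{5184}.
$$

Since $e_L$ is nonincreasing and $e_1\le1/4$, these bounds give $e_L\asymp L^{-\beta}$ for all $L\ge1$. Equation (6) transfers this order to $d_L$ and to the updating memory. The determinants were compared in Section 2.1. □

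**Remark 4.3 (Finite horizons).** The proof of Lemma 3.1 is unchanged if the future is replaced by its first $\ell\ge1$ symbols, and $v$ stays in $[2^{-8},1]$. Nothing else depends on the horizon. We therefore also recover the observation in [4, Section 4.2] that both rates hold for every nonempty forecast block, uniformly in its length.

## Conclusion

For the source (1), each exponent is one plus twice $\log_2(1/\rho)$. The first term comes from the probability of a long run without a reset. The second comes from the precision $\rho^n$ available with about $2^n$ points. Updating costs only a constant factor, because every posterior map contracts by a factor below one half.

The backward covering step uses the equality of the two derivatives at the common fixed point. Is there an equally short recursion for the unequal contractions treated in [4, Theorem 6.1]?
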